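# Exact Semidefinite Relaxations of Random Quadratic Programs with Gaussian Eigenvalues: More Constraints Can Restore Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer and Ye claimed that the Shor relaxation of a random quadratically constrained quadratic program (QCQP) with a convex objective is exact with high probability when the constraint matrices have independent Gaussian eigenvalues. Their correction withdrew the proof without deciding the statement. We examine it for minimum-norm problems with $n$ variables and $m$ constraints. The eigenvectors are Haar distributed, the linear terms are Gaussian with norm about one, and the right-hand side has equal negative entries and norm $\beta$.

The statement is false when the constraints are *few*. For fixed $m$, the probability of exactness converges to that of the Max-Cut relaxation on $m$ nodes with Gaussian weights, which is $2-2/\sqrt3$ for $m=3$. For growing $m$, there is a sharp threshold at $\kappa\log n$, with $\kappa$ an explicit function of $\beta$. The probability tends to 0 below the threshold, and to 1 from above the threshold up to $m=n/\log^4 n$.

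**Keywords:** quadratically constrained quadratic programming, semidefinite relaxation, random matrices, phase transition.

## 1 Introduction

Consider the QCQP

$$\min\{x^TCx+2c^Tx:\ x^TA_ix+2a_i^Tx\le b_i\ \ (i=1,\dots,m),\ \ x^Tx\le\rho^2\}\tag{1}$$

in the variable $x\in\mathbb R^n$. Its Shor relaxation is the semidefinite program (SDP)

$$\min\Big\{C\bullet X+2c^Tx:\ A_i\bullet X+2a_i^Tx\le b_i\ \ \forall i,\ \ \operatorname{tr}X\le\rho^2,\ \ Y:=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0\Big\}.\tag{2}$$

Write $r^*$ for the least rank of an optimal $Y$. The two problems have the same optimal value exactly when $r^*=1$.

### 1.1 The withdrawn theorem

Theorem 3 of Burer and Ye [3] asserted that $\operatorname{Prob}(r^*=1)\to1$ if $C\succeq0$, each $A_i$ has independent standard Gaussian eigenvalues, the other data are chosen independently with (1) feasible and (2) strictly feasible, and $m$ is polynomial in $n$. Kılınç-Karzan and Wang found an error in the proof. The correction [4] shows that the certificate used there cannot exist, and it substitutes a theorem on diagonal QCQPs with fixed $m$. This leaves a question: *was the withdrawn statement true?*

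We answer it in the setting of Section 1.3, where $C=I$, $c=0$, and the eigenvectors are uniformly random. The statement fails for every fixed $m\ge3$. If $m\to\infty$ but stays below an explicit multiple of $\log n$, the probability of exactness even tends to zero. Above that multiple, and up to $n/\log^4n$, the claimed conclusion holds.

The contradiction in [4] is built from one extreme eigenvalue of each constraint matrix, and extreme eigenvalues also explain the threshold. The least eigenvalue of $A_i$ is about $-\sqrt{2\log n}$. With few constraints, these $m$ outliers all bind in the dual problem. Their eigenvectors interact through terms of order $n^{-1/2}$, and the interactions form a random Max-Cut instance. With many constraints, each multiplier is too small for its outlier to bind.

### 1.2 Earlier work on random instances

The closest result is that of Wang and Kılınç-Karzan [13]. They prove exactness with high probability for minimum-norm problems with a fixed number of equality constraints, linear terms distributed as ours, and matrices from the normalized Gaussian orthogonal ensemble. That ensemble has no outliers. For diagonal QCQPs, see [4] and Locatelli [9]. We know of no earlier limit law or threshold for the ensemble of [3].

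Cifuentes, Harris and Sturmfels [5] describe the weights for which the Max-Cut relaxation is exact. Its value and rank for large Gaussian instances are determined in [11] and [7]. We need a perturbed version with an external field, which we treat by a first-moment count in the spirit of [12].

Two other ideas are borrowed. Reducing outliers to a small matrix of resolvent entries is standard for low-rank perturbations [1]. Identity (10) below is a finite-dimensional form of free subordination [2].

### 1.3 Assumptions and basic setup

The following hold throughout, with all random objects independent.

**Assumption 1.** $C=I$, $c=0$, and $A_i=Q_iD_iQ_i^T$. Here $D_i$ is diagonal with i.i.d. $N(0,1)$ entries, and $Q_i$ is Haar distributed on $SO(n)$. (Using $O(n)$ gives the same law.)

**Assumption 2.** $a_i\sim N(0,I/n)$ and $b_i=-\beta_n/\sqrt m$, where $\beta_n\to\beta\in(0,\infty)$.

**Assumption 3.** $\rho>\beta$ is fixed, and $1\le m\le n/\log^4n$.

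Put $L:=\sqrt{2\log n}$, $\tau(M):=\operatorname{tr}M/n$, and

$$A(y):=\sum_iy_iA_i,\qquad a(y):=\sum_iy_ia_i,\qquad Z(y):=I+A(y).$$

The notation $\tilde O$ hides powers of $\log n$. An event holds *with high probability* (w.h.p.) if its probability tends to 1, and *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$.

If $F(Q_1,\dots,Q_m)$ is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then [10, Theorem 5.17]

$$\operatorname{Prob}(|F-\mathbb EF|>u)\le2\exp(-c_0nu^2/\Lambda^2)\tag{3}$$

for an absolute constant $c_0>0$. We also use that a Lipschitz function on $\mathbb R$ acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm.

W.h.p. $\max_i\|D_i\|\le2L$. Let $\bar x:=-\beta\sum_ia_i/\sqrt m$. By (3) and Gaussian tail bounds, w.h.p. $\|\bar x\|\to\beta$ and, for all $i$,

$$\bar x^TA_i\bar x+2a_i^T\bar x=-(2\beta+o(1))/\sqrt m+O(\log n/\sqrt n)<b_i .$$

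So (1) and (2) are strictly feasible w.h.p., as [3] requires, and the ball constraint is slack at every optimum of (2).

On this event there is an optimal multiplier $y\ge0$ with $Z(y)\succeq0$. Factor any optimal $Y$ so that $x=Pe$ and $X=PP^T$, where $P$ has $\operatorname{rank}Y$ columns and $e$ is a unit vector. Complementary slackness says that the constraints with $y_i>0$ are tight and that

$$Z(y)P=-a(y)e^T.\tag{4}$$

In particular, $Z(y)\succ0$ implies $r^*=1$.

Finally, let $\mathrm{sc}_t$ be the centered semicircle law of variance $t^2$. For $0\le t\le1/2$, write $t=s/(1+s^2)$ with $s\in[0,1]$. Then $s=tg(t)$ and, for $t<1/2$,

$$g(t):=\int\frac{d\,\mathrm{sc}_t(u)}{1+u}=1+s^2,\qquad h(t):=\int\frac{d\,\mathrm{sc}_t(u)}{(1+u)^2}=\frac{g(t)^2}{1-s^2}.$$

We set $g(1/2)=2$. Note that $1/g+gt^2=1$ and $(t^2g)'=2s/(1-s^2)$.

## 2 The Threshold

Let $\Xi$ be a symmetric $m\times m$ matrix with zero diagonal and independent $N(0,1/m)$ entries above it. Let $p_m$ be the probability that the Max-Cut relaxation

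$$\max\{\Xi\bullet W:\ W\succeq0,\ W_{ii}=1\ \ \forall i\}\tag{5}$$

has a rank-1 optimal solution. Define

$$\alpha_\beta:=\frac{\sqrt{1+\beta^2}-1}{\beta},\qquad\kappa:=2\alpha_\beta^2 .$$

Thus $\alpha_\beta$ is the root in $(0,1)$ of $2\alpha=\beta(1-\alpha^2)$.

**Theorem 1.** *Under Assumptions 1–3, fix $\epsilon>0$ and let $n\to\infty$.*

*(a) If $m$ is fixed, then $\operatorname{Prob}(r^*=1)\to p_m$.*

*(b) If $m\to\infty$ and $m\le(\kappa-\epsilon)\log n$, then $\operatorname{Prob}(r^*=1)\to0$.*

*(c) If $(\kappa+\epsilon)\log n\le m\le n/\log^4n$, then $\operatorname{Prob}(r^*=1)\to1$.*

Clearly $p_1=p_2=1$. For $z\in\{\pm1\}^m$, the matrix $zz^T$ solves (5) if and only if $\operatorname{Diag}(z\circ\Xi z)-\Xi\succeq0$, where $\circ$ is the entrywise product. For $m=3$ these conditions define four circular cones with disjoint interiors [5]. The cone for $z=\mathbf 1$ is $\Xi_{12}+\Xi_{13}+\Xi_{23}\ge(\Xi_{12}^2+\Xi_{13}^2+\Xi_{23}^2)^{1/2}$, of probability $(1-1/\sqrt3)/2$. Hence

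$$p_3=2-2/\sqrt3\approx0.845 .$$

For any $m\ge3$, put weight $-1$ on a triangle and 0 elsewhere. Then (5) has value 3, whereas rank-1 matrices give at most 2. This gap persists for nearby weights, so $p_m<1$. Part (a) therefore refutes [3, Theorem 3] for every fixed $m\ge3$.

The return of exactness is not caused by the scaling of $b$ with $m$. It also occurs when constraints are simply appended.

**Corollary 1.** *Under Assumption 1, let $a_i\sim N(0,I/n)$ and $b_i=-\bar b/L$ for a fixed $\bar b>2$. Suppose $m/\log n\to\kappa'\in(0,\infty)$ and $\rho>\bar b\sqrt{\kappa'/2}$. Then $\operatorname{Prob}(r^*=1)$ tends to 0 if $\kappa'<2-4/\bar b$, and to 1 if $\kappa'>2-4/\bar b$.*

*Proof.* Put $\alpha=\sqrt{\kappa'/2}$, so that $\beta=\bar b\alpha$. The sign of $\alpha_\beta-\alpha$ is that of $\beta(1-\alpha^2)-2\alpha$, which is that of $2-4/\bar b-\kappa'$. ∎

All parts of the theorem rely on the following lemma.

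**Lemma 1.** *Let $y\ge0$ and diagonal matrices $E_1,\dots,E_m$ be deterministic, depending on $n$. Suppose that*

- *$\max y_i\to0$, $\|y\|\to t$, $\|E_i\|\le2L$, and $\max y_i\|E_i\|=O(1)$;*
- *$\sum y_i\tau(E_i)\to0$, and each moment $\tau(E_i^p)$ tends to that of $N(0,1)$, uniformly in $i$.*

*Then the spectral distribution of $H:=\sum y_iQ_iE_iQ_i^T$ tends to $\mathrm{sc}_t$ in probability. Suppose further that $\sigma,\delta>0$ are fixed, $\sigma t<1$, and $\sigma y_iE_i\succeq-(1-\delta)I$ for all $i$. Then for every fixed $\delta'>0$, with probability at least $1-\exp(-\Omega(n/L^2))$,*

$$\|H\|=O(1),\qquad\lambda_{\min}(H)\ge-(1/\sigma+\sigma t^2)-\delta'.$$

*Proof.* Center each $E_i$, which shifts $H$ by $o(1)I$, and expand $\mathbb E\tau(H^p)$ into words. A word in which some index occurs once has mean zero. By Hölder's inequality, the other words with an index occurring at least three times contribute $O(\max y_i)$. If every index occurs twice, asymptotic freeness [6] shows that the mean normalized trace tends to 1 for a noncrossing pairing and to 0 otherwise. So the mean moments converge to those of $\mathrm{sc}_t$, and (3) gives convergence in probability.

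Return to the uncentered matrices and fix a unit vector $x$. The vectors $Q_i^Tx$ are independent and uniform on the sphere. Jensen's inequality, applied to the radius of a standard Gaussian vector, gives

$$\mathbb E\,e^{-n\sigma x^THx/2}\le\prod_i\det(I+\sigma y_iE_i)^{-1/2}=\exp\big(n\sigma^2t^2/4+o(n)\big).\tag{6}$$

The same holds with $\sigma$ replaced by any small constant of either sign. A $1/4$-net of the sphere then gives $\|H\|=O(1)$ with exponentially small failure probability.

We now use Guionnet and Maïda [8, Theorem 1.6]. Suppose deterministic matrices $M_n$ have limiting spectral law $\mathrm{sc}_t$, their extreme eigenvalues have finite limits, and $\lambda_{\max}(M_n)\to\ell$. Then, for the uniform probability measure on the sphere,

$$\frac2n\log\int e^{n\sigma x^TM_nx/2}dx\ \to\ \inf_{w>\ell}\Big\{\sigma w-\int\log(w-u)\,d\,\mathrm{sc}_t(u)-1-\log\sigma\Big\}.$$

The function in braces is strictly convex. Its minimum over $w>2t$ is $\sigma^2t^2/2$, attained at $w_\sigma=1/\sigma+\sigma t^2$. So the limit exceeds $\sigma^2t^2/2$ whenever $\ell>w_\sigma$.

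By (6) and Markov's inequality, the left side for $M_n=-H$ is at most $\sigma^2t^2/2+o(1)$ w.h.p. Hence $\lambda_{\max}(-H)\le w_\sigma+\delta'/2$ w.h.p., since otherwise a subsequence of realizations would contradict the limit formula. As $\lambda_{\min}(H)$ is $O(L)$-Lipschitz, (3) gives the stated probability. ∎

## 3 Many Constraints

We find a dual optimum at which $Z(y)$ is positive definite.

*Proof of Theorem 1(c).* Put $u_0:=\mathbf 1/\sqrt m$ and $t_\beta:=\alpha_\beta/(1+\alpha_\beta^2)$. The function $\beta t-t^2g(t)$ is strictly concave, with maximum at $t_\beta$. W.h.p.,

$$\max_i\|D_i\|/\sqrt m\le L/\sqrt m+o(1),$$

and the right side stays below $1/\alpha_\beta$ by a fixed margin.

Choose $t_1$ slightly above $t_\beta$ and $\sigma$ slightly above $g(t_1)$. Conditionally on the $D_i$, Lemma 1 applies to $y=t_1u_0$. Since $1/\sigma+\sigma t_1^2<1$, there is a constant $\eta\in(0,1/2)$ such that w.h.p. $Z(tu_0)\succeq2\eta I$ for all $t\in[0,t_1]$.

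For unit vectors $x$ and $d$, the function $x^TA(d)x$ is $4L$-Lipschitz in the $Q_i$, with conditional mean $O(1)$. By (3) and nets of both spheres, w.h.p. $\|A(d)\|=O(L)\|d\|$ for all $d\in\mathbb R^m$. So for a small constant $\delta>0$, w.h.p. $Z(y)\succeq\eta I$ throughout

$$\Gamma:=\{y=tu_0+d:\ |t-t_\beta|\le\delta,\ \ d\perp u_0,\ \ \|d\|\le\delta/L\}.$$

On $\Gamma$, the Lagrangian dual function is

$$\phi(y)=\beta_nt-a(y)^TZ(y)^{-1}a(y).$$

Let $f(w)=1/w$ for $w\ge\eta$, extended by its tangent line for $w<\eta$, and put $\psi(y):=\mathbb E\tau(f(Z(y)))$. Because $f$ is convex, $\psi$ is convex and $\psi\ge f(1)=1$. It is also invariant under permutations of $y$, so $\psi(tu_0+d)\ge\psi(tu_0)$.

We claim that w.h.p.

$$\sup_{y\in\Gamma}\big|a(y)^TZ(y)^{-1}a(y)-\|y\|^2\psi(y)\big|=O(L^{-5/2}).\tag{7}$$

For fixed $y$, average successively over the $a_i$, the $Q_i$ and the $D_i$. The first step concerns a Gaussian quadratic form with a bounded matrix. In the second, $\tau(f(Z))$ is $O(L/\sqrt n)$-Lipschitz. In the third, its conditional mean is an $O(1/\sqrt n)$-Lipschitz function of Gaussian variables. Outside the exceptional events already excluded, each step errs by more than $L^{-5/2}$ with probability $\exp(-\Omega(n/L^5))$. Both terms in (7) are $O(L)$-Lipschitz in $y$ w.h.p. A $1/n$-net of $\Gamma$ has $\exp(O(n/L^6))$ points, which proves the claim.

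Since $\|y\|^2=t^2+\|d\|^2$, it follows that

$$\phi(tu_0+d)\le\phi(tu_0)-\|d\|^2+O(L^{-5/2}).$$

Lemma 1 also gives $\phi(tu_0)=\beta t-t^2g(t)+o(1)$ uniformly for $|t-t_\beta|\le\delta$. So a maximizer $y$ of $\phi$ over $\Gamma\cap\mathbb R^m_+$ has $\|d\|=o(1/L)$ and $t=t_\beta+o(1)$. It is interior to $\Gamma$, hence a local maximizer over $\mathbb R^m_+$.

Put $x=-Z(y)^{-1}a(y)$. Then $\partial_i\phi(y)=x^TA_ix+2a_i^Tx-b_i$ is nonpositive, and it vanishes when $y_i>0$. So $y$ certifies that $(x,xx^T)$ is optimal for (2) without the ball constraint. That constraint holds because $\|x\|\le\|\bar x\|<\rho$. ∎

## 4 Few Constraints

For parts (a) and (b), we may pass to a subsequence along which

$$\alpha_n:=\sqrt m/L\to\alpha<\alpha_\beta .$$

In particular, $m=O(\log n)$.

### 4.1 Separating the outliers

Let $N:=\lfloor n^{1/10}\rfloor$. List the eigenvalues of $A_i$ as $-\mu_{i1}\le-\mu_{i2}\le\cdots$, with eigenvectors $v_{i1},v_{i2},\dots$ given by the columns of $Q_i$. Abbreviate $\mu_i:=\mu_{i1}$ and $v_i:=v_{i1}$. Set

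$$B_i:=A_i+\sum_{l\le N}\mu_{il}v_{il}v_{il}^T,\qquad B(y):=\sum_iy_iB_i .$$

W.h.p., for all $i$,

$$\mu_i=(1+o(1))L,\quad\mu_i-\mu_{i2}\ge L^{-4},\quad0<\mu_{i,N+1}\le0.95L,\quad|\tau(B_i)|\le n^{-1/3},\tag{8}$$

and the moments of $B_i$ converge uniformly to the Gaussian ones. Only the gap needs comment. Shifting the variable in the density of the minimum gives

$$\operatorname{Prob}(\mu_i-\mu_{i2}\ge\delta)=\mathbb Ee^{-\delta\mu_i-\delta^2/2}\ge1-\delta L-\delta^2/2,$$

and we take $\delta=L^{-4}$ and a union bound over $i$.

From now on we condition on spectra with these properties and with $\|D_i\|\le2L$. Error terms are uniform in all indices and in $y$.

Fix $\delta>0$ with $(1+\delta)^2\max(0.95,\alpha)<1$, and let

$$\Omega:=\{y\ge0:\ \|y\|\le1/2,\ \ L\,g(\|y\|)\max_iy_i\le1+\delta\}.$$

On $\Omega$ we have $\|y\|g(\|y\|)\le(1+\delta)\alpha_n$, so $\|y\|$ stays away from $1/2$. Along any sequence in $\Omega$ with $\|y\|\to t$, Lemma 1 applies to $B(y)$ with $\sigma=(1+\delta)g(t)$, and $1/\sigma+\sigma t^2<1$. An $n^{-2}$-net of $\Omega$ has $\exp(O(\log^2n))$ points. Hence there is a constant $\eta>0$ such that, w.o.p.,

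$$\eta I\preceq I+B(y)\preceq\eta^{-1}I\qquad\text{for all }y\in\Omega .$$

Let $R=R(y)$ be obtained by applying $w\mapsto1/\max(w,\eta)$ to $I+B(y)$. Then $R$ is always bounded, and w.o.p. it equals $(I+B(y))^{-1}$. Put

$$r_i(y):=\mathbb E\,v_i^TRv_i,\qquad U:=\{v_{il}:i\le m,\ l\le N\}\cup\{a_1,\dots,a_m\}.$$

**Lemma 2.** *W.o.p. the following hold for all $y\in\Omega$, with $g,h$ evaluated at $\|y\|$.*

*(i) $u^TTw=\tilde O(n^{-1/2})$ for distinct $u,w\in U$ and $T\in\{R,R^2,RB_kR\}$.*

*(ii) $v_{il}^TRv_{il}=r_i(y)+\tilde O(n^{-1/2})$ for $l\le N$. For $u\in U$, $u^TRu=g+o(1)$ and $u^TR^2u=h+o(1)$.*

*(iii) $u^TRB_kRu=-(2gh+o(1))y_k+O(n^{-1/3})$ for $u=a_i$, and for $u=v_i$ with $i\ne k$. For $u=v_k$ this quantity is $O(y_k+n^{-1/3})$.*

*Moreover, $n\,\mathbb E(v_i^TRv_j)^2=h+o(1)$ for $i\ne j$.*

*Proof.* If $u,w$ are any columns of the $Q_i$, then $u^TTw$ is $\tilde O(1)$-Lipschitz. By (3) and the net, it is within $\tilde O(n^{-1/2})$ of its mean, uniformly on $\Omega$. The same holds for $\tau(T)$, and for forms involving the $a_i$ by Gaussian concentration. Changing the signs of columns shows that the mean is zero for distinct vectors. The first $N$ columns of $Q_i$ are exchangeable, up to sign, without changing $B_i$. This proves (i) and the first assertion of (ii). Lemma 1 gives $\mathbb E\tau(R)=g+o(1)$ and $\mathbb E\tau(R^2)=h+o(1)$.

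To compute the other means, fix $y$ and $k$ and write $r=r_k(y)$. Let $q_l$ be the columns of $Q_k$, let $d_l$ be the corresponding eigenvalues of $B_k$, and put $v=q_N$. For $l>N$, interchange columns $N$ and $l$ and negate the new column $l$. This preserves Haar measure and changes $B_k$ by $d_l(vv^T-q_lq_l^T)$. If $R'$ is the new value of $R$, the resolvent identity gives, w.o.p.,

$$u^TR'q_l=(1+y_kd_l\,q_l^TR'q_l)\,u^TRq_l-y_kd_l\,(u^TRv)(v^TR'q_l).\tag{9}$$

After the interchange, $q_l$ plays the role of $v$. So $q_l^TR'q_l=r+\tilde O(n^{-1/2})$ and $v^TR'q_l=\tilde O(n^{-1/2})$.

First take $u=q_l$ in (9). Since $r$ is bounded away from zero and $R$ is bounded, $1+y_kd_lr$ is bounded away from zero. Next take $u\in\{a_1,v_1,\dots,v_m\}$, for which $u^TR'q_l$ has the law of $u^TRv$. With $\nu_u:=n\,\mathbb E(u^TRv)^2$, these two choices yield

$$\mathbb E\,q_l^TRq_l=\frac r{1+y_kd_lr}+\tilde O(n^{-1/2}),\qquad n\,\mathbb E(u^TRq_l)^2=\frac{\nu_u}{(1+y_kd_lr)^2}+\tilde O(n^{-1/2}).\tag{10}$$

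For $l\le N$ these formulas hold by symmetry, except the second when $q_l=u$.

Now average over $l$, using $y_k=O(1/L)$ and the moments of $B_k$. The first formula gives $r=g+o(1)$. The second gives $\mathbb E\|Ru\|^2=(1+o(1))\nu_u+o(1)$ if $u\ne v_k$, and $\nu_u=O(1)$ if $u=v_k$.

For $u=a_1$ we have $\nu_u=\mathbb E\|Rv\|^2$ and $\mathbb E\|Ru\|^2=\mathbb E\tau(R^2)$. Thus $\mathbb E\|Rv\|^2=h+o(1)$ for every $k$, which completes (ii). It follows that $\nu_u=h+o(1)$ for all the choices $u\ne v_k$, which proves the last assertion.

Finally, multiply the second formula in (10) by $d_l$ and average. This gives (iii), because

$$\frac1n\sum_l\frac{d_l}{(1+y_kd_lr)^2}=\tau(B_k)-2y_kr\,\tau(B_k^2)+O(y_k^2).\qquad∎$$

### 4.2 Reduction to Max-Cut

We work on the event of Lemma 2 and the feasibility event of Section 1.3.

**Lemma 3.** *Suppose $y\ge0$ and $Z(y)\succeq0$. Then $y\in\Omega$ and $y_i\mu_ir_i(y)\le1+\tilde O(n^{-1/2})$. Suppose also that $(P,e)$ satisfies (4) with $\|P\|_F+\|e\|=O(1)$. Put $\xi_{il}:=y_i\mu_{il}P^Tv_{il}$ for $l\le N$, and $\xi_i:=\xi_{i1}$. Then*

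$$P=-Ra(y)e^T+\sum_{i,l}Rv_{il}\xi_{il}^T,\tag{11}$$

$$(1-y_i\mu_ir_i(y))\,\xi_i=\tilde O(n^{-2/5}),\qquad\sum_i\sum_{l\ge2}\|\xi_{il}\|=\tilde O(n^{-3/10}).\tag{12}$$

*Proof.* If $y\in\Omega$ and $Z(y)\succeq0$, then $I+B(y)\succeq y_i\mu_iv_iv_i^T$, so $y_i\mu_iv_i^TRv_i\le1$. This gives the inequality for $r_i$, and also $Lg(\|y\|)y_i\le1+o(1)$. Hence no segment from 0 on which $Z\succeq0$ can leave $\Omega$.

Equation (11) is a rearrangement of (4). Multiplying it by $v_{il}$ and using Lemma 2 gives

$$P^Tv_{il}=r_i\xi_{il}+\tilde O(Nn^{-1/2}),\qquad\text{so}\qquad(1-y_i\mu_{il}r_i)\,\xi_{il}=\tilde O(n^{-2/5}).$$

For $l\ge2$, the gap in (8) implies $1-y_i\mu_{il}r_i\ge L^{-6}$. Thus $\xi_{il}$ and $P^Tv_{il}$ are $\tilde O(n^{-2/5})$, and there are fewer than $mN$ such terms. ∎

The next lemma shows that all $m$ outliers bind, with asymptotically equal weights. Put

$$\chi:=\frac{\beta(1-\alpha^2)-2\alpha}{1+\alpha^2}>0,\qquad\bar y:=\frac1{(1+\alpha^2)L},\qquad\bar w:=\frac{\chi}{(1+\alpha^2)^2L\sqrt m}.$$

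**Lemma 4.** *For an optimal multiplier $y$ and any optimal $(P,e)$,*

$$y_k=(1+o(1))\bar y,\qquad\|\xi_k\|^2=(1+o(1))\bar w\qquad\text{for all }k.$$

*Moreover, there is $y^\circ\in\Omega$, depending only on the spectra, such that $\|y-y^\circ\|_\infty=\tilde O(n^{-3/8})$.*

*Proof.* Put $K:=1+h\,(\|y\|^2+\sum_i\|\xi_i\|^2)$. By Lemmas 2 and 3, $\|P\|_F^2=(1+o(1))(K-1)+o(1)$, so $K=O(1)$. The same lemmas give, up to errors $O(n^{-1/4})$,

$$\begin{aligned}B_k\bullet X&=-(2g(K-1)+o(1))\,y_k+O(y_k\|\xi_k\|^2),\\(A_k-B_k)\bullet X&=-(g^2+o(1))L\|\xi_k\|^2,\\2a_k^Tx&=-(2g+o(1))\,y_k.\end{aligned}$$

If $y_k=0$, then $\xi_k=0$ and constraint $k$ is violated. So every $y_k$ is positive and every constraint is tight.

Set $\pi_k:=Lgy_k\le1+o(1)$ and $\chi_k:=g^2L\sqrt m\,\|\xi_k\|^2$, and let $\bar\chi$ be the average of the $\chi_k$. Adding the three equations and multiplying by $\sqrt m$ gives

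$$2K\alpha\pi_k+\chi_k=\beta+o(1),\qquad K=\frac{1+\alpha\bar\chi}{1-s^2}+o(1),\tag{13}$$

where $s=g\|y\|\le\alpha+o(1)$. By (12), $\min(|1-\pi_k|,\chi_k)=o(1)$ for every $k$.

Suppose $2K\alpha\ge\beta-o(1)$ along some sequence of realizations. Then (13) forces $\chi_k=o(1)$ for all $k$. But this gives $2K\alpha\le2\alpha/(1-\alpha^2)+o(1)$, contradicting $\alpha<\alpha_\beta$. So $2K\alpha$ stays below $\beta$ by a fixed margin, and every $\chi_k$ stays away from zero.

Consequently $\pi_k=1+o(1)$, $s=\alpha+o(1)$, and $g=1+\alpha^2+o(1)$. Solving (13) gives $\chi_k=\chi+o(1)$, which proves the first assertion. By (12), we also have $y_k\mu_kr_k(y)=1+\tilde O(n^{-2/5})$.

Thus, for a deterministic $\epsilon_n\to0$, the multiplier belongs to the set

$$S:=\{y:\ |y_k/\bar y-1|\le\epsilon_n,\ \ |y_k\mu_kr_k(y)-1|\le n^{-3/8}\ \ \forall k\}.$$

This set depends only on the spectra. It is nonempty because our event has positive probability. Fix $y^\circ\in S$.

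The box $|y_k/\bar y-1|\le\epsilon_n$ lies in $\Omega$. On it, define $F_k(y):=\log(y_k\mu_k\,v_k^TR(y)v_k)$. Then $F(y)$ and $F(y^\circ)$ are both $O(n^{-3/8})$. Since $\partial_jR=-RB_jR$ and $m\bar y^2=O(1)$, Lemma 2(iii) gives

$$\bar y\,\nabla F=I+2h(\|y^\circ\|)\,\bar y^2\,\mathbf 1\mathbf 1^T+o(1)$$

throughout the box, in the $\ell_\infty$ operator norm. The inverse of the main term has norm at most 2. Integrating along the segment from $y^\circ$ to $y$ completes the proof. ∎

Write $R^\circ=R(y^\circ)$ and $h^\circ=h(\|y^\circ\|)$. Define $G_{ii}:=0$ and, for $i\ne j$,

$$G_{ij}:=\sqrt{\frac n{mh^\circ}}\;v_i^TR^\circ v_j,\qquad\gamma_i:=-\sqrt{\frac n{h^\circ}}\;\frac{v_i^TR^\circ a(y^\circ)}{\|y^\circ\|},\qquad\lambda_i:=\sqrt{\frac n{mh^\circ}}\Big(\frac1{y_i\mu_i}-v_i^TR(y)v_i\Big).$$

By Lemmas 2(i) and 4, replacing $y$ by $y^\circ$ changes $v_i^TRv_j$ (for $i\ne j$) and $v_i^TRa(y)$ by $\tilde O(n^{-7/8})$.

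Since $I+B(y)\succeq\sum_iy_i\mu_iv_iv_i^T$, a Schur complement gives

$$\operatorname{Diag}(\lambda)-G\succeq-n^{-1/4}I.\tag{14}$$

Multiplying (11) by $v_i$ and using (12) gives, for every $(P,e)$ as in Lemma 3,

$$\lambda_i\xi_i-\sum_jG_{ij}\xi_j=\frac{\|y^\circ\|}{\sqrt m}\,\gamma_ie+O(n^{-1/4}).\tag{15}$$

For an optimal $(P,e)$, put $\zeta_i:=\xi_i/\sqrt{\bar w}$ and $\theta:=\sqrt{\alpha/\chi}$. Then

$$\|\zeta_i\|=1+o(1),\qquad\lambda_i\zeta_i-\sum_jG_{ij}\zeta_j=(\theta+o(1))\gamma_ie+o(1).\tag{16}$$

These are approximate optimality conditions for a Max-Cut relaxation with external field $\theta\gamma$. Its data are asymptotically Gaussian.

**Lemma 5.** *The pair $(G,\gamma)$ can be coupled with $\Xi$ and an independent $\gamma^0\sim N(0,I_m)$ so that $\|G-\Xi\|\to0$ and $\|\gamma-\gamma^0\|/\sqrt m\to0$ in probability.*

*Proof.* Rotating the first $N$ columns of $Q_i$ by an independent Haar matrix changes neither $B_i$ nor the law of $Q_i$. So we may write $v_i=V_i\omega_i/\|\omega_i\|$. Here $V_i$ consists of those columns before the rotation, and the $\omega_i\sim N(0,I_N)$ are independent of everything else.

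For $i\ne j$, put $W_{ij}:=\sqrt{n/(Nh^\circ)}\,V_i^TR^\circ V_j$. By (3) and nets in $\mathbb R^N$, w.o.p. $\|W_{ij}\|=\tilde O(1)$. By Lemma 2, $\mathbb E\|W_{ij}\|_F^2=N\sigma_{ij}^2$ with $\sigma_{ij}=1+o(1)$. Applying (3) to the Frobenius norm gives $\|W_{ij}\|_F^2=N\sigma_{ij}^2+\tilde O(1)$ w.o.p. Also

$$\sqrt m\,G_{ij}=(1+\tilde O(N^{-1/2}))\,\omega_i^TW_{ij}\omega_j/\sqrt N .$$

Condition on the matrices $W_{ij}$ and reveal the $\omega_j$ in order. Given the past, the vector $(\omega_i^TW_{ij}\omega_j/\sqrt N)_{i<j}$ is centered Gaussian. W.o.p. its covariance has entries

$$\omega_i^TW_{ij}W_{kj}^T\omega_k/N=\sigma_{ij}^2\delta_{ik}+\tilde O(N^{-1/2}).$$

Write this vector as the square root of its covariance times a standard Gaussian vector independent of the past. Use the latter as the above-diagonal part of column $j$ of $\sqrt m\,\Xi$. Then $G_{ij}=\sigma_{ij}\Xi_{ij}+\tilde O(N^{-1/2})$. The symmetric matrix with entries $(\sigma_{ij}-1)\Xi_{ij}$ has independent Gaussian entries of variance $o(1/m)$ above the diagonal, so its norm tends to zero.

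Finally, given all the eigenvectors, $\gamma$ is centered Gaussian with covariance $(v_i^T(R^\circ)^2v_j/h^\circ)_{ij}$. By Lemma 2 this is $I+o(1)$ in operator norm. Write $\gamma$ as its square root times $\gamma^0$. ∎

### 4.3 A fixed number of constraints

*Proof of Theorem 1(a).* Here $\alpha=\theta=0$. Call $(\Xi,\gamma^0)$ *generic* if, for every $z\in\{\pm1\}^m$, we have $z^T\gamma^0\ne0$ and $\operatorname{Diag}(z\circ\Xi z)-\Xi$ has rank $m-1$. This holds almost surely: after conjugation by $\operatorname{Diag}(z)$ the matrix is a weighted Laplacian, whose principal minors of order $m-1$ are nonzero polynomials.

Consider any sequence of realizations in our event along which $(G,\gamma)$ converges to a generic $(\Xi,\gamma^0)$. We show that, eventually, $r^*=1$ if and only if (5) has a rank-1 solution. Since the law of $(\Xi,\gamma^0)$ does not depend on $n$, Lemma 5 then gives the result.

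By (16), $\lambda$ is bounded. Pass to a subsequence along which $\lambda$ and the Gram matrix of the $\zeta_i$ converge, the latter to $W$. By (14) and (16), the limits satisfy

$$W_{ii}=1,\qquad\operatorname{Diag}(\lambda)-\Xi\succeq0,\qquad(\operatorname{Diag}(\lambda)-\Xi)W=0.$$

So they are optimal for (5) and its dual. If $r^*=1$ along the subsequence, we can take $P$ to have one column, and then $W$ has rank 1.

Conversely, suppose $zz^T$ solves (5). Complementary slackness gives $\lambda=z\circ\Xi z$ in the limit, so the kernel of $\operatorname{Diag}(\lambda)-\Xi$ is spanned by $z$. Suppose that $Z(y)u=0$ for a unit vector $u$, along a subsequence. Apply Lemma 3 with $P=u$ and $e=0$. By (11) and (12), the resulting $\xi\in\mathbb R^m$ is bounded away from zero. By (15), the limit points of $\xi/\|\xi\|$ are $\pm z/\sqrt m$.

On the other hand, (4) for an optimal solution implies $a(y)^Tu=0$. Substituting (11) and using (12) and Lemma 2(i) gives $\gamma^T\xi=\tilde O(n^{-3/10})$. Hence $z^T\gamma^0=0$, a contradiction. So eventually $Z(y)\succ0$ and $r^*=1$. ∎

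### 4.4 A growing number of constraints

The field $\theta$ can be arbitrarily large when $\alpha$ is close to $\alpha_\beta$. The following lemma shows that no fixed field makes the Max-Cut relaxation exact.

**Lemma 6.** *Fix $\theta\ge0$, and let $m\to\infty$ and $\delta_m\to0$. W.h.p. there are no $z\in\{\pm1\}^m$ and $\lambda\in\mathbb R^m$ with*

$$\operatorname{Diag}(\lambda)-\Xi\succeq-\delta_mI,\qquad\|\lambda-z\circ(\Xi z+\theta\gamma^0)\|\le\delta_m\sqrt m .$$

*Proof.* The following hold w.h.p.

- $\|\Xi\|\le3$ and $\|\gamma^0\|\le2\sqrt m$.
- The matrix $(\Xi_{ij}^2-1/m)_{ij}$ has norm $o(1)$, since the expected trace of its fourth power is $O(1/m)$.
- The vectors $((\Xi^2)_{ii}-1)_i$ and $((\Xi^3)_{ii})_i$ have norm $o(\sqrt m)$, since their expected squared norms are $O(1)$.

On this event, suppose $z$ and $\lambda$ exist. Then $\|\lambda\|=O(\sqrt m)$. Let $M$ be the average of the $\lambda_i$. The quadratic form of $\operatorname{Diag}(\lambda)-\Xi$ at column $i$ of $I+u\Xi$ equals

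$$\lambda_i+u^2\sum_j\Xi_{ij}^2\lambda_j-2u(\Xi^2)_{ii}-u^2(\Xi^3)_{ii}.$$

So for bounded $u$ we have $\lambda_i\ge2u-u^2M$, up to errors that are $o(1)$ in mean square over $i$. Taking $u=1$ and averaging gives $M\ge1-o(1)$. Now take $u=1/M$. It follows that $\ell:=z\circ(\Xi z+\theta\gamma^0)$ has average $M+o(1)$, and all but $o(m)$ of its entries are at least $1/M-o(1)$.

We take a union bound over $z$, over the exceptional set, and over a grid of values of $M$ in a bounded subinterval of $[1,\infty)$. The last two cost a factor $e^{o(m)}$.

For fixed $z$, the vector $\ell$ is centered Gaussian with covariance $v_mI+\mathbf 1\mathbf 1^T/m$, where $v_m\to v:=1+\theta^2$. On the event in question, its density relative to $N(0,v_mI)$ is at most

$$\exp\Big(\frac{mM^2}{2v(v+1)}+o(m)\Big).$$

Under $N(0,v_mI)$, shift every entry down by $1/M-o(1)$. The new average is $M'+o(1)$, where $M':=M-1/M\ge0$. The shift contributes a factor $\exp(-m\Delta/(2v)+o(m))$, where

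$$\Delta:=M^2-M'^2=2-M^{-2}.$$

The shifted event prescribes the signs of $m-o(m)$ entries and also the average. With $k:=M'^2/(2v)$, its probability is therefore at most $\exp(-m\max(\log2,k)+o(m))$.

After summing over $z$, the exponent divided by $m$ is at most $o(1)$ plus

$$\log2-\max(\log2,k)+\frac{M^2}{2v(v+1)}-\frac{\Delta}{2v}=-(k-\log2)_++\frac{k-\Delta/2}{v+1}.$$

If $M^2\ge2$, then $\Delta/2\ge3/4$, and this is at most $(\log2-3/4)/(v+1)<0$. If $1\le M^2\le2$, then $k\le1/4$ and $\Delta/2\ge1/2$, so it is at most $-1/(4(v+1))$. ∎

*Proof of Theorem 1(b).* If $r^*=1$, take $P$ with one column and $e=1$. By (16), $\zeta_i=(1+o(1))z_i$ for some $z\in\{\pm1\}^m$. By (14), (16) and Lemma 5, outside an event of probability $o(1)$, the pair $(z,\lambda)$ satisfies the two conditions of Lemma 6 for a deterministic $\delta_m\to0$. That lemma completes the proof. ∎

**Remark.** Theorem 1 does not cover the window $m=(\kappa+o(1))\log n$, the range $m>n/\log^4n$, or other choices of $C$ and $c$. It determines whether the relaxation has a gap, but does not estimate the size of the gap.
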